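# NONPARAMETRIC ADJUSTMENT TO TARGET WITHOUT MONOTONICITY IN QUALITY ENGINEERING

Claude

*Autonomous unpublished manuscript*

Carroll and Hall studied how to find a signal setting $x$ at which an unknown mean response $f(x,z)$ equals a target $\tau_0$. They assumed a unique solution and a nonzero slope. We drop both assumptions, allow $q$ responses and $q$ signal factors, and ask how small $|f(\hat x,z)-\tau_0|$ can be made at a given control setting $z$. Let $f$ be $\nu$-smooth in $d$ variables, with $N$ observations on a lattice. Suppose the equation has a solution which is stable, in the sense of topological degree, under perturbations of size $A(N^{-1}\log N)^{\nu/(2\nu+d)}$. If $A$ is large, the target can be hit at the pointwise rate $N^{-\nu/(2\nu+d)}$. If $A$ is small, the rate is $(N^{-1}\log N)^{\nu/(2\nu+d)}$. Both rates are minimax for normal errors. We also treat unknown smoothness and random design.

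*AMS subject classifications.* Primary 62G08; secondary 62G20, 62P30.

*Key words and phrases.* Closeness to target, minimax rate, nonparametric regression, root finding, selection bias, topological degree.

## 1. Introduction.

In the closeness-to-target problem, a process has mean $f(x,z)$, where $x$ is a signal factor and $z$ is a control factor. The control factor is set so as to reduce variability, and the signal factor is then adjusted to bring the mean to a target $\tau_0$. Carroll and Hall (1990) gave a nonparametric treatment, in which the second step consists of solving $\hat f(\hat x,z)=\tau_0$ for a kernel estimator $\hat f$. Their analysis concerns the distance from $\hat x$ to the true solution. It needs that solution to be unique, and $f$ to have more than one derivative and a nonzero slope. They also suggest, without pursuing them, criteria such as

$$E|f(\hat x,z)-\tau_0|^2\qquad\text{and}\qquad P\{|f(\hat x,z)-\tau_0|>t\}.\tag{1.1}$$

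These make sense however many solutions there are, and however flat $f$ may be.

Consider, for instance, an optical coating whose reflectances at $q$ wavelengths must take specified values. The signal factors are the deposition times of $q$ layers, and chamber temperature is a control factor. Reflectance oscillates with thickness, so there may be many acceptable settings and many near misses. Any acceptable setting will do.

We therefore let $x$ and $f$ be $q$-vectors, let $d\ge q$ be the total number of factors, and regard $z$ as already chosen. Our question is this. When the estimated equation has many solutions, which should be used, and how close to target does it bring the process?

To see the difficulty, note that any solution of $\hat f(\hat x,z)=\tau_0$ satisfies

$$f(\hat x,z)-\tau_0=f(\hat x,z)-\hat f(\hat x,z).\tag{1.2}$$

If $f$ is $\nu$-smooth and there are $N$ observations, the optimal rates for estimating $f$ at a fixed point and uniformly are, respectively,

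$$r=N^{-\nu/(2\nu+d)}\qquad\text{and}\qquad\bar r=(N^{-1}\log N)^{\nu/(2\nu+d)}$$

[Stone (1980, 1982)]. A slope condition confines $\hat x$ to a small neighbourhood of a fixed point, and so leads to the rate $r$. Without it, (1.2) gives only $\bar r$. Indeed, on a plateau where $f$ just misses the target, solutions of the estimated equation appear exactly where the noise is unusually large.

The logarithm can nevertheless be removed. Say that the target has *margin* $\rho>0$ if there is an open set of signal settings, not known to us, on which $f(\cdot,z)-\tau_0$ has nonzero topological degree and on whose boundary it has modulus at least $\rho$. When $q=1$ this means simply that $f(\cdot,z)$ reaches both $\tau_0-\rho$ and $\tau_0+\rho$. Margin zero will mean only that the target is attained. We shall prove that, for normal errors and every $\nu>0$ and $q\ge1$, the minimax value $\mathscr R(\rho)$ of the first criterion in (1.1) satisfies

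$$\mathscr R(\rho)\asymp\bar r^{\,2}\qquad\text{if }0\le\rho\le A_1\bar r,\tag{1.3}$$

$$\mathscr R(\rho)\asymp r^2\qquad\text{if }A_2\bar r\le\rho\le A_3,\tag{1.4}$$

where $A_1,A_2,A_3$ are positive constants. The upper bounds need only bounded fourth moments. Thus, once the margin is large enough to be seen through the noise, searching for a solution costs nothing in rate. For $q=1$ and $d=2$, (1.4) recovers the rate contributed by $f$ in Carroll and Hall's analysis, with no slope or uniqueness condition and with no need for a derivative.

Result (1.4) is the main one, and it rests on the following idea. Give each solution of the estimated equation the sign of its Jacobian. Local noise can create solutions, but only in groups whose signs cancel. We construct a random point which lies near a solution, and whose probabilities change by at most a factor of two when the data in any one smoothing window are replaced. Such a point cannot seek out unusual noise. It is essential that the constants in this construction do not depend on the number of windows.

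There is also a threshold in smoothness. For a fixed margin, one rule attains the rate $r$ simultaneously for all $\nu\in[\nu_0,1]$, where $\nu_0>0$ is arbitrary. For normal errors and a small fixed margin, no rule does so over a nondegenerate interval extending beyond $\nu=1$.

Kernel estimation of an isolated zero was studied by Müller (1985) and Härdle and Nixdorf (1987). Yu, Banerjee and Ritov (2025) allow a vanishing derivative, but use sequential design and a growth condition about one crossing. Without conditions of this type, the best earlier guarantee that we know of is the one obtained from (1.2) and uniform convergence. For $q\ge2$ there is no analogue of bisection even in the absence of noise; see Hirsch, Papadimitriou and Vavasis (1989) and Hollender, Lawrence and Segal-Halevi (2023).

Our construction borrows three ideas. Erasing neutral clusters at increasing scales is the decoding method of Bravyi and Haah (2013), which has roots in Gács (1986). Sampling with exponential weights is the mechanism of McSherry and Talwar (2007). That stability of this kind, known as differential privacy, limits selection bias was shown by Dwork et al. (2015); see also Zrnic and Jordan (2023). The resulting selection theorem and its consequences for (1.1) appear to be new. The lower bounds use standard methods.

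Section 2 gives the procedures for a lattice design, Section 3 proves their optimality and Section 4 treats random design.

## 2. Fixed design case.

We observe the $N=n^d$ vectors

$$Y_i=f(i/n)+\varepsilon_i,\qquad i\in\{1,\dots,n\}^d,\tag{2.1}$$

where $f:[0,1]^d\to\mathbb R^q$. The errors are independent, with zero means and uniformly bounded fourth moments. Their distributions may vary with $i$, so a bounded variance function of the control factors is allowed. Subtracting $\tau_0$ from the data, we take $\tau_0=0$. Put $I=[0,1]^q$, fix $z\in[0,1]^{d-q}$ and write $|\cdot|$ for the maximum norm.

Let $\langle\nu\rangle=\lceil\nu\rceil-1$, and let $B>0$ be known. Call $f$ *$\nu$-smooth* if its partial derivatives of orders $0,\dots,\langle\nu\rangle$ are bounded by $B$, and those of order $\langle\nu\rangle$ are Hölder continuous with exponent $\nu-\langle\nu\rangle$ and constant $B$. Constants $C,c>0$ may change from line to line, but do not depend on $n$, $f$, $z$ or the margin. Throughout, $n$ is sufficiently large.

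For a bounded open set $U\subset\mathbb R^q$ and a continuous map $F:\bar U\to\mathbb R^q$ with no zero on $\partial U$, the degree $\deg(F,U)$ is an integer with the following properties [Deimling (1985), Chapter 1].

(D1) If it is nonzero, $F$ has a zero in $U$. It is unchanged when $U$ is replaced by an open subset containing all the zeros.

(D2) If $G$ is continuous and $|G-F|<|F|$ on $\partial U$, then $\deg(G,U)=\deg(F,U)$.

(D3) If $F$ has finitely many zeros, and is continuously differentiable with nonzero Jacobian near each, the degree is the sum of the signs of those Jacobians.

For $\rho>0$, let $\mathscr D(\nu,\rho)$ be the class of $\nu$-smooth $f$ for which some open $U\subset I$ satisfies

$$\deg\{f(\cdot,z),U\}\ne0,\qquad |f(x,z)|\ge\rho\quad\text{for }x\in\partial U.$$

Let $\mathscr D(\nu,0)$ be the class of $\nu$-smooth $f$ for which $f(\cdot,z)$ has a zero.

REMARK 2.1. The condition holds if each signal factor brackets its own response, that is, if $f_j\le-\rho$ when $x_j=0$ and $f_j\ge\rho$ when $x_j=1$. By (D1) and (D2), it implies that the target remains attainable under every continuous perturbation smaller than $\rho$. Conversely, a target which remains attainable under all sufficiently small perturbations has some positive margin [Franek, Ratschan and Zgliczynski (2016)]. We shall not need this converse.

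We first construct an estimator of $f(\cdot,z)$. Divide the data into three subsamples according to the residue of $i_1$ modulo 3. For an integer $M$, put

$$h=1/M,\qquad s=(Nh^d)^{-1/2},\qquad\Lambda=\{1,\dots,M\}^q,\qquad m=\max(1,\langle\nu\rangle).$$

All our bandwidths satisfy $h\to0$ and $nh\to\infty$. Divide $I$ into closed cells $I_u$, $u\in\Lambda$, of side $h$, and call the points of $I\cap(h/m)\mathbb Z^q$ *nodes*. Values $v(y)$ at the nodes have a unique continuous interpolant $\Pi v$ which on each cell is a polynomial of degree at most $m$ in each variable. Since $\Pi$ reproduces the Taylor polynomials of $f(\cdot,z)$,

$$\sup_{x\in I_u}|\Pi v(x)-f(x,z)|\le C\Big\{h^\nu+\max_{y\in I_u}|v(y)-f(y,z)|\Big\},\tag{2.2}$$

the maximum being over nodes.

At a node $y$, use least squares to fit a polynomial of degree $\langle\nu\rangle$ to the points of one subsample within distance $h$ of $(y,z)$. The rescaled Gram matrix is a Riemann sum, and its eigenvalues are bounded away from zero. Hence the weights $a_i(y)$ giving the fitted value at $(y,z)$ reproduce polynomials of that degree, vanish outside the window and satisfy

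$$\max_i|a_i(y)|\le Cs^2,\qquad\sum_i|a_i(y)|\le C.\tag{2.3}$$

Define

$$\hat f(y)=\sum_ia_i(y)Y_i\,1(|Y_i|\le s^{-1/2}),\qquad Z_u=\max_{y\in I_u}|\hat f(y)-E\hat f(y)|.$$

Truncation changes each mean by at most $Cs^{3/2}$. The summands are bounded by $Cs^{3/2}$ and their variances total at most $Cs^2$. Taylor's theorem and Bernstein's inequality therefore give

$$\max_{y\in I_u}|\hat f(y)-f(y,z)|\le C(h^\nu+s)+Z_u,\qquad P(Z_u>\lambda s)\le C\exp\Big(\frac{-c\lambda^2}{1+\lambda s^{1/2}}\Big).\tag{2.4}$$

Our choice among solutions depends on a combinatorial result. A *configuration* is a function $J:\mathbb Z^q\to\{-b,\dots,b\}$ which vanishes outside $\Lambda$ and has nonzero total $\sum_uJ(u)$. Two configurations are *neighbours* if they have the same total and agree outside some ball of radius 3.

THEOREM 2.1. *Given positive integers $q$ and $b$, there exist $C,\gamma>0$ with the following property. For every $M$, one can assign to each configuration $J$ a probability distribution $\mu_J$ on $\Lambda$ such that*

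$$\mu_J(u)\le2\mu_{J'}(u)\quad\text{for all $u$, whenever $J$ and $J'$ are neighbours},\tag{2.5}$$

$$\mu_J\{u:\operatorname{dist}(u,\operatorname{supp}J)>L\}\le C\exp(-L^\gamma)\quad\text{for all }L>0.\tag{2.6}$$

We can now define $\hat x$, in three steps.

(i) From the first subsample compute the pilot estimator $\tilde f=\Pi\hat f$, with $M=\lceil(N/\log N)^{1/(2\nu+d)}\rceil$. By (2.2), (2.4) and a union bound, there is a constant $C_0$ such that, with $\delta=C_0\bar r$,

$$P\Big\{\sup_{x\in I}|\tilde f(x)-f(x,z)|\le\delta\Big\}\ge1-N^{-4}.\tag{2.7}$$

Call the pilot *accurate* when this event occurs.

(ii) From the second subsample compute $\hat f$, with $M=\lceil N^{1/(2\nu+d)}\rceil$. Clip each coordinate of each nodal value to lie within $\delta$ of the corresponding coordinate of $\tilde f(y)$, and let $\bar f$ interpolate the clipped values. Let $\omega$ be independent of the data and uniform on $[-N^{-1},N^{-1}]^q$. By (2.2), there is a constant $C_1$ such that an accurate pilot implies

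$$\sup_I|\bar f-\omega-\tilde f|\le C_1\delta,\tag{2.8}$$

whatever the second subsample may be.

(iii) Using only the pilot, choose an open $U\subset I$ such that $|\tilde f|>C_1\delta$ on $\partial U$ and $\deg(\tilde f,U)\ne0$. By (D1) it suffices to search among finite unions of open rational cubes, so the choice can be made measurably. Let $J(u)$ be the sum of the signs of the Jacobian of $\bar f$ over the solutions of $\bar f(x)=\omega$ in $I_u\cap U$. Draw $\xi$ from $\mu_J$, let $\hat u$ be the point of $\operatorname{supp}J$ nearest to $\xi$, and let $\hat x$ be a solution in $I_{\hat u}\cap U$. Ties are broken lexicographically. If no such $U$ exists, or if $J$ has total zero, put $\hat x=0$.

The only purpose of $\omega$ is to make $J$ well defined. With probability one it is not in the image of any cell face and, by Sard's theorem, it is a regular value of each polynomial piece. Bézout's theorem then bounds the number of solutions in a cell by $b=(qm)^q$.

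THEOREM 2.2. *Assume model (2.1), and let $\nu>0$. There is a constant $A_2$ such that, if $\rho\ge A_2\bar r$ and $f\in\mathscr D(\nu,\rho)$, then*

$$E|f(\hat x,z)|^2\le Cr^2,\qquad P\{|f(\hat x,z)|>\lambda r\}\le C(e^{-c\lambda^2}+N^{-4})\quad\text{for all }\lambda>0.$$

REMARK 2.2. The constants do not depend on $z$. Suppose the margin condition holds for every $z$, and a control setting $\hat z$ is computed from a separate, fourth subsample, for example by minimizing an estimated variance. Conditioning on $\hat z$ gives the same bounds for $f(\hat x,\hat z)$.

REMARK 2.3. The choice among solutions matters even for monotone $f$. Take $q=1$ and standard normal errors. Let $f$ be a smooth nondecreasing function of $x$ alone, which has a fixed margin and equals $-\kappa r(\log N)^{1/2}$ on $[\frac14,\frac12]$. Use the bandwidth of step (ii). With probability tending to one no truncation occurs. The untruncated nodal estimates on the plateau include at least $cM$ independent normal variables with variance at least $cr^2$. For small $\kappa$, one of them is positive with probability tending to one. The smallest zero of $\Pi\hat f$ then misses the target by at least $\kappa r(\log N)^{1/2}$.

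REMARK 2.4. The distributions $\mu_J$ are defined by connected components and linear programmes. The constants in our construction are very large, and we make no claim about performance at practical sample sizes.

Suppose next that $\nu$ is known only to lie in $[\nu_0,1]$, where $\nu_0>0$. The weights and the interpolation are then free of $\nu$. Compute the pilot as if $\nu=\nu_0$. Write $s_j$ for the value of $s$ when $M=2^j$, and $j(\nu)$ for the least $j$ with $2^j\ge N^{1/(2\nu+d)}$.

For $j(1)\le j\le j(\nu_0)$, carry out steps (ii) and (iii) with $M=2^j$. Call the result $\hat x_j$, and let $H_j$ be a cell of side $2^{-j}$ containing it. Let $\hat Q_{jl}$ be the root mean square of $|\Pi\hat f|$ over $H_j$, where $\hat f$ is computed from the third subsample with $M=2^l$. Choose $\hat\jmath$ to minimize

$$\Gamma_j=s_j+\max_{j\le l\le j(\nu_0)}(\hat Q_{jl}-As_l)_+,$$

a criterion modelled on that of Goldenshluger and Lepski (2011). Finally, draw $\check x$ uniformly from $H_{\hat\jmath}$.

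THEOREM 2.3. *Assume model (2.1), and fix $\rho>0$ and $\nu_0\in(0,1)$. For a suitable constant $A$ and all large $n$,*

$$\sup_{\nu_0\le\nu\le1}\ \sup_{f\in\mathscr D(\nu,\rho)}N^{2\nu/(2\nu+d)}E|f(\check x,z)|^2\le C.$$

PROOF OF THEOREM 2.1. Write $\mathscr B(u,t)$ for the closed ball of radius $t$ about $u$ in $\mathbb Z^q$. Define

$$R_0=12\cdot3^qb,\qquad T_k=R_k^{q+3},\qquad R_{k+1}=T_k^3.$$

Put $J_0=J$. Given $J_k$, join two points of its support if their distance is at most $T_k$. Obtain $J_{k+1}$ by setting $J_k$ to zero on every connected component which has at most $T_k$ points and total zero. Each $J_k$ has the same total as $J$, and its support lies in that of $J$.

The value $J_{k+1}(u)$ is determined by the restriction of $J_k$ to $\mathscr B(u,T_k^2)$. To see this, explore the component of $u$ one point at a time, stopping when it is exhausted or $T_k+1$ points have been found. The exploration never looks outside that ball.

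Define the score

$$S_k(u)=\max_\phi\sum_v\phi(v)J_k(v),$$

where $\phi$ ranges over functions on $\mathbb Z^q$ which have Lipschitz constant at most 1 and vanish outside $\mathscr B(u,T_k^2)$. This is a local Kantorovich–Rubinstein norm. It is zero if $J_k$ vanishes on the ball. We need two further properties.

LEMMA. (a) *If $J_{k+1}(u)\ne0$, then $S_k(u)\ge T_k/2$.* (b) *If $J$ and $J'$ are neighbours, their scores satisfy $|S_k(u)-S_k'(u)|\le2\cdot3^qbR_k^{q+1}$ for all $u$.*

To prove (a), let $V$ be the component of $u$ at stage $k$. If $V$ has more than $T_k$ points, then more than $T_k$ of them lie in $\mathscr B(u,T_k^2)$, and we take $\phi=\frac12\operatorname{sign}J_k$ on that ball. Otherwise $V$ has nonzero total, since it was not erased. In that case take $\phi=\pm\{T_k-\operatorname{dist}(\cdot,V)\}_+$. This function is admissible, and vanishes on the rest of the support of $J_k$. With the appropriate sign it gives $S_k(u)\ge T_k$.

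To prove (b), let $J-J'$ be supported in $\mathscr B(w,R_0)$. Since $R_k+T_k^2\le R_{k+1}$, induction and the locality noted above show that $J_k-J_k'$ is supported in $\mathscr B(w,R_k)$. Its total is zero. Hence, for every admissible $\phi$,

$$\Big|\sum_v\phi(v)(J_k-J_k')(v)\Big|=\Big|\sum_v\{\phi(v)-\phi(w)\}(J_k-J_k')(v)\Big|\le2bR_k(2R_k+1)^q.$$

This proves the lemma.

Let $K$ be the least positive integer with $T_K^2\ge M$, and put $\xi_K=(1,\dots,1)$. For $k=K-1,\dots,0$, draw $\xi_k$ from $\Lambda\cap\mathscr B(\xi_{k+1},T_{k+1}^2)$, giving the point $u$ probability proportional to

$$\exp\{S_k(u)/R_k^{q+2}\}.$$

Let $\mu_J$ be the distribution of $\xi_0$.

By (b), passing to a neighbour multiplies each transition probability at stage $k$ by at most $\exp(4\cdot3^qb/R_k)$. Since $\sum_kR_k^{-1}\le2/R_0$, the product of these factors is at most $e^{2/3}<2$. Summing over paths gives (2.5).

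Let $\mathscr E_k$ be the event that $J_k$ does not vanish on $\mathscr B(\xi_k,T_k^2)$. The event $\mathscr E_K$ is certain, because $J_K$ has nonzero total. If $\mathscr E_{k+1}$ occurs, then by (a) some candidate for $\xi_k$ has weight at least $e^{R_k/2}$. Every candidate for which $\mathscr E_k$ would fail has weight 1. As $T_{k+1}$ is a fixed power of $R_k$,

$$P(\mathscr E_{k+1}\setminus\mathscr E_k)\le(2T_{k+1}^2+1)^qe^{-R_k/2}\le Ce^{-R_k/3}.$$

Summing over stages $k,\dots,K-1$ gives $P(\mathscr E_k^c)\le Ce^{-R_k/3}$. On $\mathscr E_k$,

$$\operatorname{dist}(\xi_0,\operatorname{supp}J)\le T_k^2+\sum_{j=1}^kT_j^2\le R_{k+1}.$$

Thus the distance exceeds $R_{k+1}$ with probability at most $Ce^{-R_k/3}$. For $k>K$ this is trivially true. Since $R_{k+2}=R_k^{9(q+3)^2}$, choosing $k$ with $R_{k+1}\le L<R_{k+2}$ gives (2.6) for any $\gamma<1/\{9(q+3)^2\}$. Values $L<R_1$ are covered by increasing $C$. □

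PROOF OF THEOREM 2.2. With a view to Theorem 2.3, we assume at first only (2.7) and

$$h^\nu\le s\le\delta,\qquad\rho>(C_1+1)\delta,\tag{2.9}$$

where $h$ is the bandwidth in step (ii). These hold in the present theorem if $A_2=(C_1+2)C_0$, and they suffice for (2.8).

Condition on an accurate pilot. By (D2), the open set in the definition of $\mathscr D(\nu,\rho)$ meets the requirements of step (iii), so some $U$ is chosen. By (2.8), (D2) and (D3), with probability one

$$\sum_uJ(u)=\deg(\bar f-\omega,U)=\deg(\tilde f,U)\ne0.\tag{2.10}$$

In particular, the total does not depend on the second subsample.

The clipping intervals contain the true values, so clipping cannot increase a nodal error. Since $\bar f(\hat x)=\omega$, (2.2) and (2.4) give

$$|f(\hat x,z)|\le C(s+Z_{\hat u}).\tag{2.11}$$

Fix $v\in\Lambda$. The variable $Z_v$ depends only on observations of the second subsample within distance $h$ of $I_v\times\{z\}$. Replace those observations by independent copies, keep $\omega$ and all other data, and let $J'$ be the resulting configuration. Then $J'$ is distributed as $J$ and is independent of $Z_v$. Only nodes within distance $2h$ of $I_v$ are affected, so $J'=J$ outside $\mathscr B(v,3)$. By (2.10) the two configurations are neighbours. Therefore (2.5) implies

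$$P(\xi=u,\ Z_v>t)=E\{\mu_J(u)1(Z_v>t)\}\le2E\{\mu_{J'}(u)1(Z_v>t)\}=2P(\xi=u)P(Z_v>t).$$

Let $\pi\in(0,1]$ be an upper bound for $\max_vP(Z_v>t)$. Sum the last display over all pairs with $|u-v|\le L$, and use (2.6), to obtain

$$P(Z_{\hat u}>t)\le2(2L+1)^q\pi+C\exp(-L^\gamma).$$

With $L=\{\log(e/\pi)\}^{1/\gamma}$, the right-hand side is at most $C\pi^{1/2}$. Hence $Z_{\hat u}$ satisfies the tail bound in (2.4), with new constants. Using (2.11) and removing the conditioning,

$$P\{|f(\hat x,z)|>\lambda s\}\le C\exp\Big(\frac{-c\lambda^2}{1+\lambda s^{1/2}}\Big)+N^{-4}.\tag{2.12}$$

Since $|f|\le B$ and $N^{-4}\le s^8$, it follows that

$$E|f(\hat x,z)|^8\le Cs^8.\tag{2.13}$$

In the present theorem $s\asymp r$, so (2.13) gives the first assertion. The second follows from (2.12) for $\lambda\le r^{-1/2}$. For larger $\lambda$ it follows by monotonicity, because $e^{-c/r}=O(N^{-4})$. □

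PROOF OF THEOREM 2.3. Put $k=j(\nu)$, so that $s_k\asymp r$, and write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Smoothness enters only through the Hölder condition with constant $B$, so all constants are uniform in $\nu$. As $f$ is also $\nu_0$-smooth, (2.7) holds for the present pilot, and (2.9) holds for $k\le j\le j(\nu_0)$.

Let $Q_j$ be the root mean square of $|f(\cdot,z)|$ over $H_j$. The risk to be bounded is $EQ_{\hat\jmath}^2$. Because $\nu\le1$, we have $Q_j\le|f(\hat x_j,z)|+B2^{-j\nu}$. Thus by (2.13),

$$\|Q_j\|_8\le Cs_j,\qquad j\ge k.\tag{2.14}$$

Let $V_{jl}^2$ be the average of $(Z_u/s_l)^2$ over the $2^{(l-j)q}$ cells of side $2^{-l}$ in $H_j$, computed from the third subsample. By (2.2), (2.4) and the triangle inequality,

$$|\hat Q_{jl}-Q_j|\le C_2s_l(1+V_{jl}),\qquad l\ge\max(j,k).$$

Condition on $H_j$. The terms of the average have bounded moments of every order, by (2.4). They split, according to the residue of $u$ modulo 4, into at most $4^q$ families of independent variables. By Rosenthal's inequality, $D=V_{jl}^2-EV_{jl}^2$ satisfies $\|D\|_p\le C(p)2^{-(l-j)q/2}$ for each $p\ge2$.

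Choose a constant $a\ge1$ with $EV_{jl}^2\le a^2-1$, and put $W_{jl}=(V_{jl}-a)_+$. If $W_{jl}>0$, then $D>1$ and $W_{jl}\le D\le D^{2d}$. Therefore $\|W_{jl}\|_8\le C2^{-(l-j)d}$, and this holds unconditionally as well. With $A=C_2(1+a)$,

$$|\hat Q_{jl}-Q_j|\le As_l+C_2s_lW_{jl},\qquad l\ge\max(j,k).\tag{2.15}$$

It follows that $\Gamma_k\le s_k+Q_k+C_2\sum_{l\ge k}s_lW_{kl}$. Since $s_l=2^{(l-k)d/2}s_k$, we obtain $\|\Gamma_k\|_8\le Cs_k$.

If $\hat\jmath\le k$, then (2.15) with $l=k$ and the inequality $\Gamma_{\hat\jmath}\le\Gamma_k$ give

$$Q_{\hat\jmath}\le\Gamma_k+2As_k+C_2s_k\sum_{j\le k}W_{jk}.$$

The right-hand side has mean square at most $Cs_k^2$. If $\hat\jmath=j>k$, then $s_j\le\Gamma_k$. By (2.14) and the Cauchy–Schwarz and Markov inequalities, this case contributes at most

$$\sum_{j>k}\|Q_j\|_4^2\,P(\Gamma_k\ge s_j)^{1/2}\le C\sum_{j>k}s_j^2(s_k/s_j)^4\le Cs_k^2.\qquad\square$$

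## 3. Optimal rates of convergence.

We now show that neither the rate in Theorem 2.2 nor the order of the margin it requires can be improved, and that Theorem 2.3 cannot be extended beyond $\nu=1$. In this section the errors in (2.1) are standard normal vectors. The control setting $z$ remains fixed. Define

$$\mathscr R(\rho)=\inf_{\hat x}\sup_{f\in\mathscr D(\nu,\rho)}E_f|f(\hat x,z)|^2,$$

where the infimum is over all rules with values in $I$, randomized or not.

THEOREM 3.1. *For every $\nu>0$ and $d\ge q\ge1$ there are positive constants $A_1,A_2,A_3$ such that (1.3) and (1.4) hold for large $n$, uniformly over the stated ranges of $\rho$.*

THEOREM 3.2. *Let $1\le\nu<\nu'$ and $0<\rho\le A_3$. If a sequence of rules has maximum risk $O(N^{-2\nu'/(2\nu'+d)})$ over $\mathscr D(\nu',\rho)$, then for large $n$ its maximum risk over $\mathscr D(\nu,\rho)$ is at least $c(N^{-1}\log N)^{2\nu/(2\nu+d)}$.*

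REMARK 3.1. Changing the margin by a constant factor changes the risk by the unbounded factor $(\log N)^{2\nu/(2\nu+d)}$. We have not determined what happens between $A_1\bar r$ and $A_2\bar r$.

PROOF OF THEOREM 3.1. The upper bound in (1.4) is Theorem 2.2. For that in (1.3), let $\hat x$ minimize $|\tilde f|$. Since $f(\cdot,z)$ has a zero, an accurate pilot gives $|f(\hat x,z)|\le2\delta$. By (2.7), the risk is at most $4\delta^2+B^2N^{-4}$.

For the lower bounds, let $\psi:\mathbb R^d\to[0,1]$ be infinitely differentiable, equal to 1 on $[-1,1]^d$ and zero outside $[-2,2]^d$. Put

$$\psi_y(x,z')=\psi\{(x-y)/h,(z'-z)/h\},\qquad e_1=(1,0,\dots,0).$$

Let $\eta>0$ be a constant small enough that all the functions below are $\nu$-smooth.

For (1.3), take $h=(\kappa N^{-1}\log N)^{1/(2\nu+d)}$. Choose $K\asymp h^{-q}$ points $y_k$ such that the cubes $y_k+[-2h,2h]^q$ are disjoint and lie in $I$. Define

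$$F_k=\eta h^\nu\{\psi_{y_k}(x-y_k)/h+(1-\psi_{y_k})e_1\}.$$

On the cube $|x-y_k|<h$, the map $F_k(\cdot,z)$ has degree 1, and on the boundary its modulus is $\eta h^\nu$. Thus $F_k\in\mathscr D(\nu,\rho)$ for $\rho\le\eta h^\nu$, and we define $A_1$ by $A_1\bar r=\eta h^\nu$. Also $|F_k(x,z)|=\eta h^\nu$ whenever $|x-y_k|>2h$.

The Kullback–Leibler divergence between any two of these models is at most $CNh^{2\nu+d}=C\kappa\log N$. For small $\kappa$ this is at most $\frac14\log K$. By Fano's inequality, every rule satisfies $P_{F_k}(|\hat x-y_k|>2h)\ge\frac12$ for some $k$. Its risk is then at least $\frac12A_1^2\bar r^{\,2}$.

For (1.4), take $h=N^{-1/(2\nu+d)}$, let $y$ be the centre of $I$, and put

$$f_0=\eta(x-y)|x-y|^{\min(\nu,1)-1},\qquad f_1=f_0+\eta h^\nu\psi_ye_1,\tag{3.1}$$

with $f_0=0$ at $x=y$. Both have degree 1 on the interior of $I$, and margin $A_3=\eta/2$. If $|x-y|\le h$, their values at $(x,z)$ differ by $\eta h^\nu$. Otherwise $|f_0(x,z)|\ge\eta h^\nu$. Hence $|f_0(x,z)|+|f_1(x,z)|\ge\eta r$ for every $x$, and

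$$E_{f_0}|f_0(\hat x,z)|^2+E_{f_1}|f_1(\hat x,z)|^2\ge\tfrac12\eta^2r^2\int\min(dP_{f_0},dP_{f_1}).$$

The two normal models have mean vectors a bounded Euclidean distance apart, so the integral is bounded away from zero. □

PROOF OF THEOREM 3.2. We use the argument of Lepski (1990) and Brown and Low (1996). Take $f_0$ and $f_1$ as in (3.1), but with $h=(\kappa N^{-1}\log N)^{1/(2\nu+d)}$. Since $\nu\ge1$, the function $f_0$ is linear and lies in $\mathscr D(\nu',\rho)$, while $f_1\in\mathscr D(\nu,\rho)$.

Let $\mathscr E$ be the event $|\hat x-y|>h^\nu/2$. The hypothesis and Markov's inequality give $P_{f_0}(\mathscr E)=O(N^{-\beta})$, where

$$\beta=2\nu'/(2\nu'+d)-2\nu/(2\nu+d)>0.$$

The likelihood ratio of $f_1$ to $f_0$ has second moment at most $\exp(CNh^{2\nu+d})=N^{C\kappa}$ under $f_0$. If $C\kappa<\beta$, the Cauchy–Schwarz inequality gives $P_{f_1}(\mathscr E)\to0$.

Outside $\mathscr E$ we have $|\hat x-y|\le h$, again because $\nu\ge1$. Hence $\psi_y(\hat x,z)=1$ and $|f_1(\hat x,z)|\ge\eta h^\nu/2$. □

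## 4. Random design case.

Suppose now that $Y_i=f(X_i)+\varepsilon_i$, $1\le i\le N$, where the $X_i$ are independent and have a common density on $[0,1]^d$ which is bounded away from zero and infinity. The density need not be known or smooth. Assume that the conditions on the errors hold conditionally on the design. Then Theorems 2.2, 2.3, 3.1 and 3.2 remain true.

For the upper bounds, divide the data into thirds and use the same least squares fits. At each node the Gram matrix of the rescaled monomials, normalized by $Nh^d$, has an expectation whose eigenvalues are bounded away from zero and infinity. By Bernstein's inequality, each entry is within any prescribed constant of its mean, except with probability $2\exp(-cNh^d)$. One of these entries counts the points in the window. Our procedures use $O(N\log N)$ nodes in all, and $Nh^d$ always exceeds a fixed positive power of $N$. Thus (2.3) holds at every node with probability $1-O(N^{-4})$.

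Condition on such a design. The proofs in Section 2 used the lattice only through (2.3), reproduction of polynomials and the vanishing of the weights outside their windows. They therefore apply unchanged. The exceptional designs contribute $O(N^{-4})$ to each bound.

For the lower bounds, let $\Delta$ be the difference between two of the mean functions compared in Section 3. It is bounded by $Ch^\nu$, and its support has volume $O(h^d)$. Writing $|\cdot|_2$ for Euclidean length, the Kullback–Leibler divergence and the second moment of the likelihood ratio are

$$\tfrac12NE|\Delta(X_1)|_2^2\le CNh^{2\nu+d},\qquad\big[E\exp\{|\Delta(X_1)|_2^2\}\big]^N\le\exp(CNh^{2\nu+d}).$$

These are the bounds used in Section 3. In the two-point argument, a bounded divergence keeps $\int\min(dP_{f_0},dP_{f_1})$ away from zero [Tsybakov (2009), Lemma 2.6]. The same lower bounds follow.
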